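\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{{\left\langle{#1}\mid{#2}\right\rangle}}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\JJ}{\mathcal J}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
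\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{\sffamily STRONG CONVERGENCE OF THE DOUGLAS--RACHFORD METHOD FOR
EQUILIBRIUM PROBLEMS: EXACT CRITERIA UNDER THE CLOSED SPAN CONDITION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
The Douglas--Rachford method for a solvable equilibrium problem involving
two monotone bifunctions on a closed convex subset $C$ of a Hilbert space
converges weakly when $\spa(C-C)$ is closed. Under this qualification
condition and the standard hypotheses on the bifunctions, we determine all
pairs $(C,S)$ such that convergence is strong for every problem on $C$ with
solution set $S$. For the shadow sequence, this happens if and only if
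$\spa(S-S)$ has finite codimension in $\spa(C-C)$, or every sequence in $C$
which converges weakly to a point of $S$ converges strongly. For the
governing sequence, the first alternative is necessary and sufficient. When
both bifunctions come from convex functions, the shadow sequence obeys a
strictly weaker exact criterion. As a by-product, we characterize the
solution sets which force the proximal point algorithm to converge strongly.
\end{abstract}

\begin{keyword}
Douglas--Rachford splitting\sep equilibrium problem\sep
Fej\'er monotonicity\sep strong convergence
\MSC[2020] 47J25\sep 47H05\sep 90C25\sep 90C33
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\HH$.
The equilibrium problem defined by $H\colon C\times C\to\RR$ asks to
\begin{equation}
\text{find}\quad x\in C\quad\text{such that}\quad(\forall y\in C)\quad
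H(x,y)\geq0 .
\end{equation}
We write $S_H$ for its solution set. This set is closed and convex under the
usual hypotheses \cite{Blum94,ComH05}, which are the following.

\begin{assumption}
\label{a:1}
For all $x$, $y$, and $z$ in $C$,
\begin{enumerate}
\item $H(x,x)=0$ and $H(x,y)+H(y,x)\leq0$;
\item $H(x,\cdot)$ is convex and lower semicontinuous;
\item $\varlimsup_{t\to0^+}H((1-t)x+tz,y)\leq H(x,y)$.
\end{enumerate}
\end{assumption}

Suppose that $H=F+G$, where $F$ and $G$ satisfy Assumption~\ref{a:1}.
Brice\~no-Arias \cite{Bric12} adapted the Douglas--Rachford method
\cite{Lion79,Svai11} to this setting. His algorithm uses the resolvents of
the two bifunctions separately and reads
\begin{equation}
\label{e:DR}
(\forall n\in\NN)\quad
\begin{cases}
y_n=J_{\gamma G}x_n+b_n\\
z_n=J_{\gamma F}(2y_n-x_n)+a_n\\
x_{n+1}=x_n+\lambda_n(z_n-y_n).
\end{cases}
\end{equation}
Here the parameters satisfy
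\begin{equation}
\label{e:par}
\gamma>0,\qquad\{\lambda_n\}_{n\in\NN}\subset\left]0,2\right[,\qquad
\sum_{n\in\NN}\lambda_n(2-\lambda_n)=+\infty,
\end{equation}
and we assume that the errors satisfy
\begin{equation}
\label{e:err}
b_n\to0\quad\text{and}\quad
\sum_{n\in\NN}\lambda_n(\|a_n\|+\|b_n\|)<+\infty .
\end{equation}
By \cite[Theorem~3.2]{Bric12}, if $S_{F+G}\neq\varnothing$ and $\spa(C-C)$
is closed, then the \emph{governing sequence} $(x_n)_{n\in\NN}$ converges
weakly and the \emph{shadow sequence} $(y_n)_{n\in\NN}$ converges weakly to
a solution. Apart from Assumption~\ref{a:1}, these hypotheses involve only
the constraint set and the solution set. We ask when the same two sets
guarantee convergence in norm.

\begin{problem}
\label{prob:1}
Let $S\subset C$ be nonempty closed convex subsets of $\HH$ such that
$\spa(C-C)$ is closed, and fix parameters as in \eqref{e:par}. A
\emph{run for $(C,S)$} is an execution of \eqref{e:DR} from some
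$x_0\in\HH$, where $F$ and $G$ satisfy Assumption~\ref{a:1}, $S_{F+G}=S$,
and \eqref{e:err} holds. Decide whether $(y_n)_{n\in\NN}$, or
$(x_n)_{n\in\NN}$, converges strongly in every run for $(C,S)$.
\end{problem}

Strong convergence can fail. After the examples of Genel and Lindenstrauss
\cite{Gene75} and Baillon \cite{Bail78}, this was shown for the proximal
point algorithm in \cite{Gule91}, for alternating projections in
\cite{Hund04}, and for the Douglas--Rachford method in \cite{BuiC20}. A
Douglas--Rachford counterexample with two normal cones was obtained recently
in \cite{BuiL26}; see also the discussion in \cite{BauT26}. These works
construct particular problems, and the sets involved are part of the
construction. On the positive side, the Douglas--Rachford shadow sequence
converges strongly under uniform monotonicity \cite[Theorem~26.11]{Livre},
for two affine subspaces \cite{Baus14}, and for certain feasibility problems
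in Hilbert lattices \cite{Borw15}. The classical condition which involves
the solution set alone is that it have nonempty interior
\cite{Brez73,More78}, \cite[Proposition~5.10]{Livre}. Recently, Arakcheev
and Bauschke showed that a nonempty relative interior yields strong
convergence of the projections of a Fej\'er monotone sequence onto the
closed affine hull of the target set \cite[Corollary~4.7]{Arak25}.

In this paper we solve Problem~\ref{prob:1}. For $s\in S$, define the
seminorm
\begin{equation}
\theta_s\colon\HH\to\RR\colon u\mapsto
\sup\menge{|\scal{p-s}{u}|}{p\in S,\ \|p-s\|\leq1},
\end{equation}
and consider the following conditions, in which codimension is understood
algebraically.
\begin{itemize}
\item[(C1)] $\spa(S-S)$ has finite codimension in $\spa(C-C)$.
\item[(C2)] Every sequence $(c_k)_{k\in\NN}$ in $C$ such that
$c_k\weakly s\in S$ converges strongly.
\item[(C3)] Every sequence $(c_k)_{k\in\NN}$ in $C$ such that
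$c_k\weakly s\in S$ and $\theta_s(c_k-s)\to0$ converges strongly.
\end{itemize}
In the setting of Problem~\ref{prob:1}, we prove that the governing sequence
converges strongly in every run exactly when (C1) holds, and that the shadow
sequence does so exactly when (C1) or (C2) holds. If $F$ and $G$ are both
required to come from convex functions, the exact criterion for the shadow
sequence is (C3).

Three features of this answer deserve mention. First, (C1) requires no
interior point, even relative to the affine hull of $S$. Second, the
necessity statements provide a counterexample on every prescribed pair
$(C,S)$ which violates the criterion, for every choice of parameters in
\eqref{e:par}. Third, (C3) is strictly weaker than ``(C1) or (C2)''. We will
see that subtracting a skew linear term from $F$ and adding it to $G$, which
leaves the problem unchanged, can destroy strong convergence.

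Section~\ref{sec:2} studies the directions controlled by a solution set and
shows how to build bifunctions with a prescribed approximate orbit. In
Section~\ref{sec:3} we prove a strong convergence theorem for monotone
inclusions and then the criteria. We first fix the notation and recall the
results from \cite{Bric12} that we use.

\medskip
\noindent{\bf Notation and preliminaries}\\
The closed unit ball of a Hilbert space is denoted by $\BB$. For a nonempty
closed convex set $D$, we write $P_D$, $d_D$, and $\sigma_D$ for its
projector, distance function, and support function. If $0\in D$, we set
\begin{equation}
\widehat D=(D\cap\BB)-(D\cap\BB).
\end{equation}
This set is convex, symmetric, and weakly compact, and its multiples cover
$\spa D=\spa(D-D)$. By Baire's theorem, a closed convex symmetric subset of
a closed subspace $W$ whose multiples cover $W$ is a neighborhood of $0$ in
$W$.

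The resolvent and the reflector of a maximally monotone operator $\AAA$ are
$\JJ_\AAA=(\Id+\AAA)^{-1}$ and $\mathcal R_\AAA=2\JJ_\AAA-\Id$; both are
nonexpansive. If $F$ satisfies Assumption~\ref{a:1}, then $J_Fx$ is the
unique $p\in C$ such that
\begin{equation}
\label{e:J}
(\forall c\in C)\quad F(p,c)+\scal{p-x}{c-p}\geq0 .
\end{equation}
We let $\AAA_Fx=\menge{u\in\HH}{(\forall c\in C)\ F(x,c)\geq\scal{c-x}{u}}$
if $x\in C$, and $\AAA_Fx=\varnothing$ otherwise. If $f$ is real valued,
convex, and lower semicontinuous on $C$, and $N\colon\HH\to\HH$ is bounded,
linear, and skew ($N^*=-N$), then
\begin{equation}
H_{f,N}\colon C\times C\to\RR\colon(x,y)\mapsto f(y)-f(x)+\scal{Nx}{y-x}
\end{equation}
satisfies Assumption~\ref{a:1}. The bifunctions $H_{f,0}$ are called
\emph{potential}.

\begin{lemma}[{\cite[Proposition~2.1, Theorems~2.2 and 3.1]{Bric12}}]
\label{l:known}\
\begin{enumerate}
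\item\label{l:knowni}
If $F$ and $G$ satisfy Assumption~\ref{a:1}, then $\AAA_F$ is maximally
monotone and $\JJ_{\gamma\AAA_F}=J_{\gamma F}$ for every $\gamma>0$. If
$\spa(C-C)$ is closed, then $\zer(\AAA_F+\AAA_G)=S_{F+G}$.
\item\label{l:knownii}
Let $\AAA$ and $\BBB$ be maximally monotone with
$\zer(\AAA+\BBB)\neq\varnothing$, and set
$T=\mathcal R_{\gamma\AAA}\mathcal R_{\gamma\BBB}$. Assume \eqref{e:par} and
\eqref{e:err}, and execute \eqref{e:DR} with $\JJ_{\gamma\AAA}$ and
$\JJ_{\gamma\BBB}$ in place of $J_{\gamma F}$ and $J_{\gamma G}$. Then
$Tx_n-x_n\to0$ and there exists $x\in\Fix T$ such that $x_n\weakly x$ and
$y_n\weakly\JJ_{\gamma\BBB}x\in\zer(\AAA+\BBB)$.
\end{enumerate}
\end{lemma}

In \ref{l:knownii}, the error-free step is the nonexpansive operator
$T_n=\Id+(\lambda_n/2)(T-\Id)$, and
$\|x_{n+1}-T_nx_n\|\leq\lambda_n(\|a_n\|+3\|b_n\|)$. Hence
\begin{equation}
\label{e:qF}
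(\forall q\in\Fix T)(\forall n\in\NN)\quad
\|x_{n+1}-q\|\leq\|x_n-q\|+\lambda_n(\|a_n\|+3\|b_n\|).
\end{equation}

\section{Solution sets and approximate orbits}
\label{sec:2}

\subsection{Directions controlled by the solution set}

Our sufficient conditions rest on the fact that an inequality such as
\eqref{e:qF} makes weak convergence uniform on bounded parts of the target
set.

\begin{proposition}
\label{p:dini}
Let $D\subset\HH$ be nonempty and weakly compact, let $(\eps_n)_{n\in\NN}$
be a summable sequence in $\left[0,+\infty\right[$, and suppose that
$x_n\weakly x$ and
\[
(\forall q\in D)(\forall n\in\NN)\quad\|x_{n+1}-q\|\leq\|x_n-q\|+\eps_n .
\]
Then $\sup_{q\in D}|\scal{x_n-x}{q}|\to0$.
\end{proposition}
\begin{proof}
By boundedness, there exists $\kappa>0$ such that
$\|x_{n+1}-q\|^2\leq\|x_n-q\|^2+\kappa\eps_n$ for all $q\in D$ and
$n\in\NN$. Thus the weakly continuous functions
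\[
\varphi_n\colon D\to\RR\colon q\mapsto
\|x_n\|^2-2\scal{x_n}{q}+\kappa\sum_{k\geq n}\eps_k
\]
decrease with $n$, and $\varphi_n(q)\geq-\|q\|^2$. They therefore converge
pointwise. Since $x_n\weakly x$, it follows that $\|x_n\|^2$ tends to some
$\ell\in\RR$ and that the pointwise limit is $q\mapsto\ell-2\scal{x}{q}$,
which is weakly continuous. By Dini's theorem for the weak topology of $D$,
the convergence is uniform, and the claim follows.
\end{proof}

The next lemma is the form in which we use finite codimension.

\begin{lemma}
\label{l:dec}
Let $W$ be a closed subspace of $\HH$, let $L$ be a bounded linear operator
from a Hilbert space $\mathcal K$ to $\HH$, and let $D\subset\mathcal K$ be
closed and convex with $0\in D$. Suppose that $\spa L(D)$ is a subspace of
finite codimension of $W$, and let $(\xi_n)_{n\in\NN}$ be a weakly null
sequence in $W$. Then, after passing to a subsequence, there is a weakly
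null sequence $(q_n)_{n\in\NN}$ in a fixed multiple of $\widehat D$ such
that $\xi_n-Lq_n\to0$.
\end{lemma}
\begin{proof}
Write $W=\spa L(D)+E$ with $\dim E<+\infty$. The set
$L(\widehat D)+(E\cap\BB)$ is convex, symmetric, and weakly compact, and its
multiples cover $W$. It is therefore a neighborhood of $0$ in $W$. Hence
there exists $\kappa>0$ such that $\xi_n=Lp_n+e_n$ with
$p_n\in\kappa\widehat D$ and $e_n\in E\cap\kappa\BB$. Along a subsequence,
$p_n\weakly p\in\kappa\widehat D$ and $e_n\to e$, so that $Lp+e=0$. Then
$q_n=p_n-p$ lies in $2\kappa\widehat D$ and $\xi_n-Lq_n=e_n-e\to0$.
\end{proof}

For the remainder of this section, $C$ and $S$ are as in
Problem~\ref{prob:1}, $0\in S$, and $\theta=\theta_0$. When (C1) fails, we
find infinitely many directions in which $S$ is thin while $C$ is not.

\begin{lemma}
\label{l:geo}\
\begin{enumerate}
\item\label{l:geoi}
Suppose that a sequence $(c_i)_{i\in\NN}$ in $C$ converges weakly, but not
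strongly, to $0$. Then there is an orthonormal sequence $(v_k)_{k\in\NN}$
such that $d_C(\rho v_k)\to0$ for all small $\rho>0$. If $\theta(c_i)\to0$,
we can also require $\theta(v_k)\to0$.
\item\label{l:geoii}
Suppose that \textup{(C1)} fails. Then there are an orthonormal sequence
$(u_k)_{k\in\NN}$ and a sequence $(m_k)_{k\in\NN}$ in $\BB$ such that
$\theta(u_k)\to0$, $d_C(m_k\pm\rho u_k)\to0$ for all small $\rho>0$, and
$m_k\perp u_l$ for all $k$ and $l$.
\item\label{l:geoiii}
If both hypotheses hold, we can also require $v_k\perp u_l$ for all $k$ and
$l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d_C$ is convex and $0\in C$, it suffices to find one suitable $\rho$.
Note that $d_C$ and $\theta$ are $1$-Lipschitz. For a finite dimensional
subspace $E$ and $u\notin E$, put $[u]_E=P_{E^\perp}u/\|P_{E^\perp}u\|$. If
$(\widetilde u_i)_{i\in\NN}$ is a weakly null sequence of unit vectors, then
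$P_E\widetilde u_i\to0$, and therefore
\begin{equation}
\label{e:GS}
[\widetilde u_i]_E-\widetilde u_i\to0 .
\end{equation}

\ref{l:geoi}. Passing to a subsequence, we have $\|c_i\|\geq\rho>0$. The
unit vectors $\widetilde v_i=c_i/\|c_i\|$ satisfy $\widetilde v_i\weakly0$,
$\rho\widetilde v_i\in C$, and $\theta(\widetilde v_i)\leq\theta(c_i)/\rho$.
At step $k$, let $E$ be spanned by the vectors already chosen and put
$v_k=[\widetilde v_i]_E$, where $i\geq k$ is so large that
$\|v_k-\widetilde v_i\|\leq2^{-k}$.

\ref{l:geoii}. Set $W=\spa C$. Let $E\subset W$ be a finite dimensional
subspace, let $W'=W\cap E^\perp$, and let $\eta>0$. Suppose that
$\theta\geq\eta\|\cdot\|$ on $W'$. Since $\sigma_{\widehat S}\geq\theta$,
the closed convex set $P_{W'}(\widehat S)$ then contains $W'\cap\eta\BB$.
This gives $W=\spa S+E$, which is excluded. Thus $W'$ contains a unit vector
$w$ with $\theta(w)<\eta$, and by induction there is an orthonormal sequence
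$(w_i)_{i\in\NN}$ in $W$ with $\theta(w_i)\to0$.

As $W$ is closed, $\widehat C$ is a neighborhood of $0$ in $W$. Hence there
exist $\rho>0$ and points $\mu_i\in\BB$ such that
$\mu_i\pm\sqrt2\rho w_i\in C$. Passing to a subsequence, we assume that
$\mu_i\weakly\mu$ and that $(\scal{\mu_i}{w_i})_{i\in\NN}$ converges. For
every $i$, choose $j>i$ such that
$|\scal{\mu_i}{w_j}|+|\scal{\mu_j-\mu}{w_i}|\leq2^{-i}$, and set
\[
\widetilde u_i=\frac{w_i-w_j}{\sqrt2}\quad\text{and}\quad
\widetilde m_i=\frac{\mu_i+\mu_j}{2}.
\]
Then $\|\widetilde u_i\|=1$, $\widetilde u_i\weakly0$,
$\theta(\widetilde u_i)\to0$, $\widetilde m_i\weakly\mu$, and, by convexity,
$\widetilde m_i\pm\rho\widetilde u_i\in C$. Moreover,
\[
2\sqrt2\scal{\widetilde m_i}{\widetilde u_i}=
\big(\scal{\mu_i}{w_i}-\scal{\mu_j}{w_j}\big)
+\scal{\mu_j}{w_i}-\scal{\mu_i}{w_j}\to0 .
\]
At step $k$, let $E$ be spanned by $\mu$ and all the vectors $u_l$ and $m_l$
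already chosen, and put
\[
u_k=[\widetilde u_i]_E\quad\text{and}\quad
m_k=\widetilde m_i-\sum_{l\leq k}\scal{\widetilde m_i}{u_l}u_l .
\]
As $i\to+\infty$, the terms of this sum with $l<k$ tend to $0$ because
$u_l\perp\mu$, and the last term tends to $0$ by \eqref{e:GS} and
$\scal{\widetilde m_i}{\widetilde u_i}\to0$. So we can choose $i\geq k$ such
that $\|u_k-\widetilde u_i\|+\|m_k-\widetilde m_i\|\leq2^{-k}$. The resulting
sequences have the required properties.

\ref{l:geoiii}. Alternate the two recursions, including in $E$ at each step
the point $\mu$ and all the vectors chosen so far.
\end{proof}

\subsection{Bifunctions with prescribed approximate orbits}

We need a sequence which turns slowly through successive coordinate planes
of $\ell^2$. Such spirals are a classical source of counterexamples, as is
the use of nonexpansivity to pass from an approximate orbit to an exact one;
see in particular \cite{Hund04,BuiL26}. The version below is suited to
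arbitrary relaxation parameters. Let $(e_k)_{k\in\NN}$ be the canonical
basis of $\ell^2$ and set
$Q_k=\BB\cap\menge{\alpha e_k+\beta e_{k+1}}{\alpha\geq0,\ \beta\geq0}$.

\begin{lemma}
\label{l:spiral}
Let $\eps\in\left]0,1\right]$ and let $(\lambda_n)_{n\in\NN}$ be as in
\eqref{e:par}. There exist a nondecreasing sequence $(k_n)_{n\in\NN}$ in
$\NN$, with $k_0=0$ and $k_n\to+\infty$, and sequences $(r_n)_{n\in\NN}$ and
$(\delta_n)_{n\in\NN}$ in $\ell^2$ such that the following hold:
\begin{enumerate}
\item\label{l:si}
$\{r_n,r_n-\delta_n\}\subset Q_{k_n}$, $\|\delta_n\|\leq\eps$,
$\|r_n\|\to1$, and $\delta_n\to0$.
\item\label{l:sii}
$\max\{0,\scal{\delta_m}{r}\}\leq\scal{\delta_n}{r}$ for all $m$, $n$, and
$r\in\{r_n,r_n-\delta_n\}$.
\item\label{l:siii}
$\sum_{n\in\NN}\|r_{n+1}-r_n+\lambda_n\delta_n\|\leq\eps$.
\item\label{l:siv}
The sum of $\|\delta_n\|+\|\delta_{n+1}\|$ over all $n$ such that
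$(k_{n+1},\delta_{n+1})\neq(k_n,\delta_n)$ is at most $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose integers $M_k\geq2$ with $\sum_{k}\pi^2/(8M_k)\leq\eps/2$. List the
points
\[
\cos\Big(\frac{i\pi}{2M_k}\Big)e_k+\sin\Big(\frac{i\pi}{2M_k}\Big)e_{k+1},
\qquad k\in\NN,\quad 0\leq i<M_k,
\]
in the lexicographic order of $(k,i)$ as $(p_j)_{j\in\NN}$. If $p_j$ has
label $(k,i)$, set $k(j)=k$, $\phi_j=\pi/(2M_k)$, and
$\vartheta_j=(i+1)\phi_j$. Then $p_j$ and $p_{j+1}$ lie in $Q_k$,
$\sum_j(1-\cos\phi_j)\leq\eps/2$, and
\[
\nu_j:=p_j-(\cos\phi_j)p_{j+1}
=\sin\phi_j\,\big((\sin\vartheta_j)e_k-(\cos\vartheta_j)e_{k+1}\big).
\]
This formula shows that $\scal{\nu_j}{p_l}\leq0$ whenever $l>j$. Put
$\omega_j=2^{-j-3}\eps$, $t_0=\omega_0$, and
$t_{j+1}=t_j\omega_j\sin^2\phi_j$. Then $(t_j)_{j\in\NN}$ decreases and
$t_j\leq\omega_j$. Consider a point
\begin{equation}
\label{e:seg}
r=p_j-\tau\nu_j=(1-\tau)p_j+\tau(\cos\phi_j)p_{j+1},\qquad
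0\leq\tau\leq1-\omega_j .
\end{equation}
It lies in $Q_{k(j)}$, $\|r\|\geq\cos\phi_j$, and
$\scal{t_j\nu_j}{r}=t_j(1-\tau)\sin^2\phi_j\geq t_{j+1}$. On the other hand,
$\scal{t_l\nu_l}{r}\leq0$ if $l<j$, and $\scal{t_l\nu_l}{r}\leq t_{j+1}$ if
$l>j$. Hence
\begin{equation}
\label{e:max}
(\forall l\in\NN)\quad\max\{0,\scal{t_l\nu_l}{r}\}\leq\scal{t_j\nu_j}{r}.
\end{equation}

We now split $\NN$ into consecutive blocks $I_0,I_1,\ldots$ If $I_j$ starts
at $n_j$, it consists of those $n\geq n_j$ for which
$\tau_n:=t_j\sum_{n_j\leq l<n}\lambda_l\leq1-2\omega_j$. Each block is
nonempty, and it is finite since $\sum_n\lambda_n=+\infty$. For $n\in I_j$,
set
\[
k_n=k(j),\qquad r_n=p_j-\tau_n\nu_j,\qquad\delta_n=t_j\nu_j .
\]
Both $r_n$ and $r_n-\delta_n$ have the form \eqref{e:seg}, which gives
\ref{l:si} and, by \eqref{e:max}, \ref{l:sii}. The term of index $n\in I_j$
in \ref{l:siii} vanishes unless $n=\max I_j$. In that case
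$r_{n+1}=p_{j+1}$ and $r_n-\lambda_n\delta_n=p_j-\tau\nu_j$ with
$1-2\omega_j<\tau\leq1$, so the term is at most $1-\cos\phi_j+2\omega_j$.
Since $\sum_j2\omega_j=\eps/2$, we obtain \ref{l:siii}. Finally, the sum in
\ref{l:siv} is at most $\sum_j(t_j+t_{j+1})\leq\eps$.
\end{proof}

Let $\eps\in\left]0,1/2\right]$. We call a sequence $(c_n,w_n)_{n\in\NN}$ in
$\BB\times\BB$ \emph{$\eps$-adapted} if
\begin{equation}
\label{e:ad1}
c_n\weakly0,\qquad(\forall n\in\NN)\quad
\max\{d_C(c_n),\theta(w_n)\}\leq4^{-n}\eps^2,
\end{equation}
and there are numbers $\alpha_n\geq0$ and $\beta_n\geq0$ such that, for all
$m$ and $n$,
\begin{equation}
\label{e:ad2}
\scal{c_m}{w_n}\leq\alpha_m+\beta_n,\quad\text{with equality if }m=n.
\end{equation}
We interpolate such data by the usual supremum of affine functions,
corrected so that its set of minimizers is exactly $S$.

\begin{lemma}
\label{l:interp}
Let $(c_n,w_n)_{n\in\NN}$ be $\eps$-adapted and let $N$ be skew with
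$\|N\|\leq1$. There is a Lipschitz convex function
$g\colon\HH\to\left[0,+\infty\right[$ such that $g^{-1}(0)=S$ and
\begin{equation}
\label{e:interp}
(\forall n\in\NN)\quad
\|J_{H_{g,N}}(c_n+Nc_n+w_n)-c_n\|\leq2^{2-n}\eps .
\end{equation}
\end{lemma}
\begin{proof}
Put $\eps_n=4^{-n}\eps^2$. Since $S$ meets the interior of $\BB$, the
function $\sigma_{S\cap\BB}$ is the exact infimal convolution of $\sigma_S$
and $\|\cdot\|$ \cite[Theorem~15.3]{Livre}. As $\sigma_S\geq0$ and
$\sigma_{S\cap\BB}(w_n)\leq\eps_n$, there exists $\widetilde w_n$ with
$\sigma_S(\widetilde w_n)\leq\eps_n$ and $\|w_n-\widetilde w_n\|\leq\eps_n$.
Let $S_k$ be the closed convex hull of $S\cup\{c_n\}_{n\geq k}$, and set
$g=g_0+h$, where
\[
g_0=\max\Big\{0,\ \sup_{n\in\NN}
\big(\scal{\cdot}{\widetilde w_n}-\beta_n-\eps_n\big)\Big\}
\quad\text{and}\quad h=\sum_{k\in\NN}\eps_kd_{S_k}.
\]
The function $g$ is nonnegative, convex, and $2$-Lipschitz, and it vanishes
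on $S$. If $x\notin S$, there exist $u\in\HH$ and $\eta\in\RR$ with
$\scal{x}{u}>\eta>\sigma_S(u)\geq0$. Since $c_n\weakly0$, we have
$\sigma_{S_k}(u)\leq\eta$ for large $k$, and hence $h(x)>0$. Thus
$g^{-1}(0)=S$.

Fix $n$. From \eqref{e:ad2} we get $g_0(c_n)\leq\alpha_n$, while
$h(c_n)\leq\sum_{k>n}\eps_k\leq\eps_n$. Let $c=P_Cc_n$,
$p=J_{H_{g,N}}(c_n+Nc_n+w_n)$, and $\xi=\|p-c_n\|$. Then
$\|c-c_n\|\leq\eps_n$ and $\|p\|\leq1+\xi$, so the equality in \eqref{e:ad2}
yields
\[
g(c)\leq\alpha_n+3\eps_n\quad\text{and}\quad
g(p)\geq\alpha_n+\scal{p-c_n}{w_n}-(2+\xi)\eps_n .
\]
Using \eqref{e:J} and the skewness of $N$, we obtain
\begin{align*}
0&\leq g(c)-g(p)+\scal{(\Id+N)(p-c_n)-w_n}{c-p}\\
&\leq g(c)-g(p)-\xi^2+\scal{p-c_n}{w_n}+(2\xi+1)\eps_n\\
&\leq-\xi^2+(6+3\xi)\eps_n .
\end{align*}
Since $\eps_n\leq1/4$, this implies $\xi\leq4\sqrt{\eps_n}$, which is
\eqref{e:interp}.
\end{proof}

\begin{proposition}
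\label{p:real}
Let $(\overline y_n,w_n)_{n\in\NN}$ and $(\overline z_n,w_n')_{n\in\NN}$ be
$\eps$-adapted, let $N$ be skew with $\|N\|\leq1$, and set
$\overline x_n=\overline y_n+N\overline y_n+w_n$. Suppose that
\begin{gather}
\label{e:r1}
(\forall n\in\NN)\quad w_n+w_n'=(\Id-N)(\overline y_n-\overline z_n),\\
\label{e:r2}
\sum_{n\in\NN}\|\overline x_{n+1}-\overline x_n
+\lambda_n(\overline y_n-\overline z_n)\|\leq5\eps .
\end{gather}
Then there are Lipschitz convex functions $f$ and $g$ on $\HH$ such that
$F=H_{f,-N}$ and $G=H_{g,N}$ satisfy $S_{F+G}=S$, and \eqref{e:DR} with
$\gamma=1$, $a_n\equiv b_n\equiv0$, and $x_0=\overline x_0$ gives
\begin{equation}
\label{e:track}
(\forall n\in\NN)\quad
\max\{\|x_n-\overline x_n\|,\|y_n-\overline y_n\|\}\leq73\eps .
\end{equation}
If $N=0$ and $w_n\equiv0$, one can take $g=0$.
\end{proposition}
\begin{proof}
Obtain $g$ from Lemma~\ref{l:interp} applied to
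$(\overline y_n,w_n)_{n\in\NN}$ and $N$, and $f$ from the same lemma applied
to $(\overline z_n,w_n')_{n\in\NN}$ and $-N$. If $N=0$ and $w_n\equiv0$,
then \eqref{e:interp} also holds with $g=0$, because $J_{H_{0,0}}=P_C$. In
either case $F+G=H_{f+g,0}$, and $S$ is the set of minimizers of $f+g$. Hence
$S_{F+G}=S$.

Put $\eta_n=2^{2-n}\eps$. By \eqref{e:r1},
$2\overline y_n-\overline x_n=\overline z_n-N\overline z_n+w_n'$. Therefore
\eqref{e:interp} and the nonexpansivity of $J_F$ give
\[
\|J_G\overline x_n-\overline y_n\|\leq\eta_n\quad\text{and}\quad
\|J_F(2J_G\overline x_n-\overline x_n)-\overline z_n\|\leq3\eta_n .
\]
The error-free step $T_n$ thus satisfies
$\|T_n\overline x_n-\overline x_n+\lambda_n(\overline y_n-\overline z_n)\|
\leq8\eta_n$. As $T_n$ is nonexpansive, \eqref{e:r2} yields
\[
\|x_n-\overline x_n\|\leq\sum_{k<n}\|T_k\overline x_k-\overline x_{k+1}\|
\leq64\eps+5\eps .
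\]
Finally,
$\|y_n-\overline y_n\|\leq\|x_n-\overline x_n\|+\eta_n\leq73\eps$.
\end{proof}

\section{Strong convergence of the algorithm}
\label{sec:3}

We begin with general monotone inclusions. Proposition~\ref{p:dini} does not
apply to the solution set directly, since \eqref{e:qF} concerns $\Fix T$,
whose points are sums of a solution and a multiplier. We therefore work with
primal--dual pairs, as in \cite{Ecks08,Svai11}. The convexity of the set of
these pairs and its orthogonality property \eqref{e:iso} are known
\cite{Baus12,Ecks08}; we include the short arguments.

\begin{theorem}
\label{t:mon}
In the setting of Lemma~\ref{l:known}\ref{l:knownii}, set
$s=\JJ_{\gamma\BBB}x$, $s^*=x-s$,
\begin{gather*}
\xi_n=\JJ_{\gamma\BBB}x_n-s,\qquad\zeta_n=x_n-\JJ_{\gamma\BBB}x_n-s^*,\\
Z=\menge{(p,v)\in\HH\times\HH}
{s^*+v\in\gamma\BBB(s+p)\cap(-\gamma\AAA(s+p))}.
\end{gather*}
Then the following hold:
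\begin{enumerate}
\item\label{t:moni}
$\scal{\xi_n}{p}+\scal{\zeta_n}{v}\to0$ and
$\scal{\xi_n}{v}+\scal{\zeta_n}{p}\to0$, uniformly in $(p,v)\in Z\cap\BB$.
\item\label{t:monii}
Let $W$ be a closed subspace such that $\dom\AAA\cup\dom\BBB$ lies in a
translate of $W$. If $\spa(\zer(\AAA+\BBB)-\zer(\AAA+\BBB))$ has finite
codimension in $W$, then $x_n\to x$ and $y_n\to s$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\xi_n\weakly0$ and $\zeta_n\weakly0$, and $(0,0)\in Z$ because
$x\in\Fix T$. The set $Z$ is closed and convex, being a translate of the set
of zeros of the maximally monotone operator
$(p,v)\mapsto(\gamma\AAA p+v)\times((\gamma\BBB)^{-1}v-p)$. By the
monotonicity of $\AAA$ and $\BBB$, any two points $(p,v)$ and $(q,u)$ of $Z$
satisfy $\scal{p-q}{v-u}=0$. In particular $\scal{p}{v}=0$ on $Z$, and by
bilinearity
\begin{equation}
\label{e:iso}
(\forall(p,v)\in\spa Z)(\forall(q,u)\in\spa Z)\quad
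\scal{p}{u}+\scal{q}{v}=0 .
\end{equation}

\ref{t:moni}. Put $\Delta_n=(x_n-Tx_n)/2$, so that $\Delta_n\to0$. By the
definition of the resolvents,
\[
s^*+\zeta_n\in\gamma\BBB(s+\xi_n)\quad\text{and}\quad
\Delta_n-s^*-\zeta_n\in\gamma\AAA(s+\xi_n-\Delta_n).
\]
Monotonicity gives, for every $(p,v)\in Z$,
\[
0\leq\scal{\xi_n-p}{\zeta_n-v}\leq\scal{\Delta_n}{\xi_n+\zeta_n-p-v}.
\]
Hence $\scal{\xi_n-p}{\zeta_n-v}\to0$ uniformly on $Z\cap\BB$. The choice
$(p,v)=(0,0)$ shows that $\scal{\xi_n}{\zeta_n}\to0$. Since $\scal{p}{v}=0$,
the second assertion follows.

Next, $x+p+v\in\Fix T$ for every $(p,v)\in Z$. By \eqref{e:qF},
Proposition~\ref{p:dini} applies to the weakly compact set
$\menge{x+p+v}{(p,v)\in Z\cap\BB}$. Since $x_n-x=\xi_n+\zeta_n\weakly0$, we
deduce that $\scal{\xi_n+\zeta_n}{p+v}\to0$ uniformly on $Z\cap\BB$.
Subtracting the second assertion, we obtain the first.

\ref{t:monii}. It suffices to show that every subsequence of
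$(\xi_n,\zeta_n)_{n\in\NN}$ has a further subsequence converging strongly to
$(0,0)$, so we extract subsequences freely. By maximality, the values of
$\AAA$ and $\BBB$ are invariant under translations by $W^\perp$. Thus
\begin{equation}
\label{e:inv}
Z+(\{0\}\times W^\perp)=Z .
\end{equation}
The operator $L\colon(p,v)\mapsto p$ maps $Z$ onto $\zer(\AAA+\BBB)-s$, and
$\xi_n\in W$. Lemma~\ref{l:dec} therefore provides a weakly null sequence
$(p_n,v_n)_{n\in\NN}$ in a multiple of $\widehat Z$ with $\xi_n-p_n\to0$. By
\eqref{e:inv}, the operator $(p,v)\mapsto(p,P_Wv)$ maps $\widehat Z$ into
itself, so we may assume that $v_n\in W$. A second application of the lemma
then provides $(q_n,u_n)_{n\in\NN}$ in a multiple of $\widehat Z$ with
$v_n-q_n\to0$.

Write $\simeq$ for equality up to a term tending to $0$. The limits in
\ref{t:moni} are uniform on every multiple of $\widehat Z$. Together with
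\eqref{e:iso}, they yield
\begin{align*}
\|\xi_n\|^2&\simeq\scal{\xi_n}{p_n}\simeq-\scal{\zeta_n}{v_n}
\simeq-\scal{\zeta_n}{q_n}\simeq\scal{\xi_n}{u_n}\\
&\simeq\scal{p_n}{u_n}=-\scal{q_n}{v_n}\simeq-\|v_n\|^2 .
\end{align*}
Consequently, $\xi_n\to0$. A third application of Lemma~\ref{l:dec} gives
$(q_n',u_n')_{n\in\NN}$ in a multiple of $\widehat Z$ with
$P_W\zeta_n-q_n'\to0$, and then
\[
\|P_W\zeta_n\|^2\simeq\scal{\zeta_n}{q_n'}\simeq-\scal{\xi_n}{u_n'}\to0 .
\]
Finally, $\{0\}\times W^\perp\subset Z$ by \eqref{e:inv}, so \ref{t:moni}
gives $P_{W^\perp}\zeta_n\to0$. We conclude that
$x_n-x=\xi_n+\zeta_n\to0$ and $y_n-s=\xi_n+b_n\to0$.
\end{proof}

We can now answer Problem~\ref{prob:1}.

\begin{theorem}
\label{t:main}
Let $S\subset C$ be nonempty closed convex subsets of $\HH$ such that
$\spa(C-C)$ is closed, and fix $\gamma$ and $(\lambda_n)_{n\in\NN}$ as in
\eqref{e:par}. Then the following hold:
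\begin{enumerate}
\item\label{t:i}
$(x_n)_{n\in\NN}$ converges strongly in every run for $(C,S)$ if and only if
\textup{(C1)} holds.
\item\label{t:ii}
$(y_n)_{n\in\NN}$ converges strongly in every run for $(C,S)$ if and only if
\textup{(C1)} or \textup{(C2)} holds.
\item\label{t:iii}
$(y_n)_{n\in\NN}$ converges strongly in every run for $(C,S)$ with potential
$F$ and $G$ if and only if \textup{(C3)} holds.
\end{enumerate}
Whenever one of these criteria is violated, the corresponding sequence fails
to converge strongly in an error-free run with $F=H_{f,-N}$ and $G=H_{g,N}$,
where $f$ and $g$ are Lipschitz and convex on $\HH$ and $N$ is bounded and
skew. One can take $N=0$ in \ref{t:i}, and $N=0$ and $g=0$ in \ref{t:iii}.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{l:known}\ref{l:knowni}, every run is
covered by Theorem~\ref{t:mon} with $\AAA=\AAA_F$, $\BBB=\AAA_G$, and
$\zer(\AAA+\BBB)=S$. We use the notation of that theorem. Under (C1),
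Theorem~\ref{t:mon}\ref{t:monii} applies with $W=\spa(C-C)$. Under (C2), the
points $y_n-b_n$ of $C$, which converge weakly to $s\in S$, converge
strongly, and hence so does $(y_n)_{n\in\NN}$.

Now suppose that (C3) holds, $F=H_{f,0}$, and $G=H_{g,0}$. Since
$(0,0)\in Z$, we have, for every $c\in C$,
\[
\gamma g(c)\geq\gamma g(s)+\scal{c-s}{s^*}\quad\text{and}\quad
\gamma f(c)\geq\gamma f(s)-\scal{c-s}{s^*}.
\]
If $c=p\in S$, both inequalities are equalities, since their sum is one. They
therefore remain valid with $p$ in place of $s$, which means that
$(p-s,0)\in Z$. Theorem~\ref{t:mon}\ref{t:moni} now gives
$\theta_s(\xi_n)\to0$. As $s+\xi_n\in C$, (C3) yields $\xi_n\to0$, that is,
$y_n\to s$.

\emph{Necessity.} We treat three cases: (A) (C1) fails; (B) (C1) and (C2)
fail; (C) (C3) fails. Let $s$ be any point of $S$ in case (A), and the weak
limit of a sequence violating (C2) or (C3) in cases (B) and (C),
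respectively. Translating the problem and multiplying the bifunctions by a
positive constant preserve the form of $F$ and $G$ in the statement. We may
thus assume that $s=0$ and $\gamma=1$.

Lemma~\ref{l:geo} provides $(u_k,m_k)_{k\in\NN}$ in case (A),
$(u_k,m_k,v_k)_{k\in\NN}$ in case (B), and $(v_k)_{k\in\NN}$ with
$\theta(v_k)\to0$ in case (C). Choose $\rho\in\left]0,1/4\right]$ so that
the conclusions of that lemma hold for $4\rho$. Set $\eps=\rho/200$, take
$(k_n,r_n,\delta_n)_{n\in\NN}$ from Lemma~\ref{l:spiral}, and put
\[
\eta_k=\min\menge{4^{-n}\eps^2}{n\in\NN,\ k_n\leq k}>0 .
\]
Passing to a subsequence in $k$, we may assume that, for every $k\in\NN$,
\begin{equation}
\label{e:rate}
\begin{cases}
\theta(u_k)\leq\eta_k\ \text{ and }\ d_C(m_k\pm4\rho u_k)\leq\eta_k
&\text{in cases (A) and (B)};\\
d_C(4\rho v_k)\leq\eta_k&\text{in cases (B) and (C)};\\
\theta(v_k)\leq\eta_k&\text{in case (C)}.
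\end{cases}
\end{equation}
Whenever the vectors involved are defined, let $U$ and $V$ be the linear
isometries from $\ell^2$ to $\HH$ with $Ue_k=u_k$ and $Ve_k=v_k$, and set
\[
q_n^\pm=\|\delta_n\|(m_{k_n}+m_{k_n+1})\pm\frac\rho2U\delta_n .
\]
Write $r_n'=r_n-\delta_n$, and define the data of Proposition~\ref{p:real}
by the following table.
\[
\begin{array}{c|ccccc}
&N&\overline y_n&\overline z_n&w_n&w_n'\\\hline
\text{(A)}&0&q_n^+&q_n^-&\rho Ur_n&-\rho Ur_n'\\
\text{(B)}&VU^*-UV^*&\rho Vr_n+q_n^+&\rho Vr_n'+q_n^-&2\rho Ur_n&-2\rho Ur_n'\\
\text{(C)}&0&\rho Vr_n&\rho Vr_n'&0&\rho V\delta_n
\end{array}
\]
In case (B), the ranges of $U$ and $V$ are orthogonal, so $N$ is skew,
$\|N\|=1$, $NU=V$, and $NV=-U$.

We first check \eqref{e:ad1}. By Lemma~\ref{l:spiral}\ref{l:si} and
$\|q_n^\pm\|\leq(17/8)\|\delta_n\|$, all the sequences in the table lie in
$\BB$ and are weakly null. Each of $\overline y_n$ and $\overline z_n$ is a
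convex combination of $0$ and of the available points $4\rho v_k$ and
$m_k\pm4\rho u_k$ with $k\in\{k_n,k_n+1\}$. Indeed, each $4\rho v_k$ receives
weight at most $1/4$, and each pair $m_k\pm4\rho u_k$ receives total weight
$\|\delta_n\|\leq1/4$. By \eqref{e:rate} and the convexity of $d_C$, both
points are within $\eta_{k_n}\leq4^{-n}\eps^2$ of $C$. Likewise,
$\theta(w_n)$ and $\theta(w_n')$ are at most
$4\rho\eta_{k_n}\leq4^{-n}\eps^2$.

Next we check \eqref{e:ad2}. In cases (A) and (B), the orthogonality
relations of Lemma~\ref{l:geo} give
\[
\scal{\overline y_m}{w_n}=\kappa\scal{\delta_m}{r_n}\quad\text{and}\quad
\scal{\overline z_m}{w_n'}=\kappa\scal{\delta_m}{r_n'},
\]
with $\kappa=\rho^2/2$ and $\kappa=\rho^2$, respectively. By
Lemma~\ref{l:spiral}\ref{l:sii}, we can take $\alpha_n\equiv0$, with
$\beta_n=\kappa\scal{\delta_n}{r_n}$ for the first sequence and
$\beta_n=\kappa\scal{\delta_n}{r_n'}$ for the second. In case (C), we take
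$\alpha_n\equiv\beta_n\equiv0$ for the first sequence. For the second, we
have $\scal{\overline z_m}{w_n'}=\rho^2\scal{\delta_n}{r_m'}$, and we take
$\alpha_m=\rho^2\scal{\delta_m}{r_m'}$ and $\beta_n\equiv0$. Thus both
sequences are $\eps$-adapted in all cases.

Let $M$ denote $U$, $U+V$, and $V$ in cases (A), (B), and (C), respectively.
Then
\begin{equation}
\label{e:M}
\overline y_n-\overline z_n=\rho M\delta_n\quad\text{and}\quad
\overline x_n=\rho Mr_n+(\Id+N)q_n^+,
\end{equation}
where $q_n^+$ is to be read as $0$ in case (C). Identity \eqref{e:r1} is
immediate in cases (A) and (C), and in case (B) it follows from
$(\Id-N)(U+V)=2U$. Since $q_n^+$ depends only on $(k_n,\delta_n)$,
\eqref{e:M} and Lemma~\ref{l:spiral}\ref{l:siii}--\ref{l:siv} show that the
sum in \eqref{e:r2} is at most $2\rho\eps+(17/4)\eps\leq5\eps$.

Proposition~\ref{p:real} now provides an error-free run for $(C,S)$, of the
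announced form, which satisfies \eqref{e:track}. In cases (B) and (C), we
have $\overline y_n\weakly0$ and $\|\overline y_n\|\to\rho$. If $y_n\to y$,
then $y_n-\overline y_n\weakly y$, so $\|y\|\leq73\eps$ and
\[
\rho=\lim\|\overline y_n\|\leq\|y\|+73\eps\leq146\eps<\rho,
\]
which is absurd. In case (A), we have $\overline x_n\weakly0$ and
$\|\overline x_n\|\to\rho$, and the same argument shows that
$(x_n)_{n\in\NN}$ does not converge strongly.
\end{proof}

The case $C=\HH$ gives the exact form of the classical interior point
condition. Recall that $(x_n)_{n\in\NN}$ is Fej\'er monotone with respect to
$S$ if $\|x_{n+1}-p\|\leq\|x_n-p\|$ for all $p\in S$ and $n\in\NN$.

\begin{corollary}
\label{c:ppa}
Let $S$ be a nonempty closed convex subset of $\HH$. Then the following are
equivalent:
\begin{enumerate}
\item\label{c:i} $\spa(S-S)$ has finite codimension in $\HH$.
\item\label{c:ii} Every weakly convergent sequence which is Fej\'er monotone
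with respect to $S$ converges strongly.
\item\label{c:iii} $(\JJ_\AAA^nx_0)_{n\in\NN}$ converges strongly for every
$x_0\in\HH$ and every maximally monotone $\AAA$ with $\zer\AAA=S$.
\item\label{c:iv} $(\prox_f^nx_0)_{n\in\NN}$ converges strongly for every
$x_0\in\HH$ and every Lipschitz convex $f\colon\HH\to\RR$ whose set of
minimizers is $S$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that $0\in S$.

\ref{c:i}$\Rightarrow$\ref{c:ii}. Let $x$ be the weak limit. By
Proposition~\ref{p:dini}, $\scal{x_n-x}{\cdot}\to0$ uniformly on
$\widehat S$. By Lemma~\ref{l:dec}, every subsequence has a further
subsequence along which $x_n-x-q_n\to0$, with $q_n$ in a fixed multiple of
$\widehat S$. Along it, $\|x_n-x\|^2\to0$.

\ref{c:ii}$\Rightarrow$\ref{c:iii}$\Rightarrow$\ref{c:iv}. Proximal point
sequences are Fej\'er monotone with respect to $\zer\AAA$ and converge weakly
\cite{Livre}, and $\prox_f=\JJ_{\partial f}$.

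\ref{c:iv}$\Rightarrow$\ref{c:i}. If \ref{c:i} fails, the sequence
$(u_k)_{k\in\NN}$ of Lemma~\ref{l:geo}\ref{l:geoii} violates (C3) for
$C=\HH$. Apply Theorem~\ref{t:main}\ref{t:iii} with $\gamma=1$ and
$\lambda_n\equiv1$. For $N=0$ and $g=0$, the error-free iteration
\eqref{e:DR} reduces to $y_n=x_n$ and $x_{n+1}=\prox_fx_n$, so \ref{c:iv}
fails.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item The span of $S-S$ cannot be replaced by its closure. In $L^2[0,1]$,
the set $S=\menge{x}{|x|\leq1\text{ a.e.}}$ spans the dense subspace
$L^\infty[0,1]$, which has infinite codimension. By Corollary~\ref{c:ppa},
$S$ is the set of minimizers of a Lipschitz convex function with a proximal
point sequence that converges only weakly.
\item The criteria concern all problems with a given pair $(C,S)$. When they
fail, a particular problem may still enjoy strong convergence, for instance
by uniform monotonicity.
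\end{enumerate}
\end{remark}

We close with two examples. In the first, (C1) holds without interior
points. The second separates equilibrium problems from minimization problems.

\begin{example}
Let $\HH=\ell^2$ and let $C=\ell^2_+$ be its positive cone, so that
$C-C=\HH$. Condition (C2) never holds, as $s+e_k\weakly s$. Let
$L\colon\HH\to\RR^m$ be bounded and linear, let $D\subset\RR^m$ be a closed
convex set containing a point $b$ of the relative interior of $L(C)$, and
set $S=C\cap L^{-1}(D)$. If $h\in\ker L$, its positive and negative parts
satisfy $Lh^+=Lh^-$, and for small $t>0$ there exists $c\in C$ with
$Lc=b-tLh^+$. Then $c+th^\pm\in S$, and hence $h\in\spa(S-S)$. Thus (C1)
holds, and both sequences converge strongly in every run for $(C,S)$.

Yet $S$ has no interior point relative to its closed affine hull. Otherwise,
there would be $s\in S$ and $t>0$ such that $s-tP_{\ker L}e_k\in C$ for
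every $k$. This would give $\scal{s}{e_k}\geq t\|P_{\ker L}e_k\|^2\to t$,
which is impossible.
\end{example}

\begin{example}
Let $\HH=\ell^2\times\ell^2$, $C=\ell^2_+\times\ell^2_+$, and
$S=\menge{(p,p)}{p\in\ell^2_+}$. Then $C-C=\HH$ and $\spa(S-S)$ is the
diagonal, so (C1) fails. So does (C2), since $(e_k,e_k)\weakly(0,0)$.

On the other hand, (C3) holds. Suppose that $c_k=(c_k',c_k'')\in C$,
$c_k\weakly s\in S$, and $\theta_s(c_k-s)\to0$. The diagonal is closed, so
$\widehat{S-s}$ is a neighborhood of $0$ in it. Therefore
$(c_k'+c_k'')_{k\in\NN}$ converges strongly. Since $c_k'$ and $c_k''$ lie
between $0$ and $c_k'+c_k''$, their tails in $\ell^2$ are small uniformly in
$k$, and their weak convergence is strong.

By Theorem~\ref{t:main}\ref{t:ii}, there are Lipschitz convex functions $f$
and $g$, a bounded skew operator $N$, and an error-free run for $(C,S)$ with
$(F,G)=(H_{f,-N},H_{g,N})$ whose shadow sequence converges only weakly. The
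pair $(H_{f,0},H_{g,0})$ has the same sum and, by
Theorem~\ref{t:main}\ref{t:iii}, its shadow sequence converges strongly from
every starting point.
\end{example}

\end{document}
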